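# Random Coefficients with Unknown Response Shapes and Finitely Many Confounding Types: Generic Identification from One Cross Section

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric analysis of the random coefficient model usually assumes that the regressors enter in a known way and are independent of the coefficients. We relax both assumptions at once. Individual response functions are random combinations of finitely many unknown shapes, and finitely many unobserved types confound coefficients and regressors. Suppose that the shapes and the type probabilities satisfy no polynomial identity. For generic coefficient laws with exponential moments, one cross section then determines the joint law of the regressor and the individual response function. Uniqueness holds among all such models that are no larger than the true one or that also satisfy no polynomial identity. No instrument, proxy or panel is used. For bounded outcomes and a known model size, the mean and covariance of the potential outcomes can be estimated at the usual nonparametric regression rate. For known shapes we give weaker identifying conditions, which are also necessary under regularity assumptions. In that case, with bounded coefficients, we estimate moments at rate root-$n$. Under an additional support condition we estimate the coefficient density at the optimal rate, which is the same as under independence.

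**Keywords:** Random Coefficient Model, Endogeneity, Latent Types, Generic Identification, Radon Transform.

## 1 Introduction

People respond differently to the same change in a price, an income or a dose, and they often influence which value they receive. Applied work would like to know the distribution of their responses. We study this question in the model

$$Y_i=\beta_i^Tm(X_i), \tag{1}$$

where $(Y_i,X_i)$ is observed, $\beta_i$ is an unobserved random $d$-vector, and $m$ is a vector of $d$ shape functions. The potential outcome of individual $i$ at $x$ is $\beta_i^Tm(x)$. Each individual belongs to one of $r$ unobserved types, and $\beta_i$ is independent of $X_i$ only within a type:

$$P(\beta_i\in\cdot\mid X_i=x)=\sum_{j=1}^r\pi_j(x)\,\mu_j(\cdot). \tag{2}$$

The shapes $m$, the type probabilities $\pi_j$ and the laws $\mu_j$ are all unknown and nonparametric. The regressor may be a bounded scalar, however large $d$ and $r$ are.

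Hoderlein, Klemelä and Mammen (2010), henceforth HKM, treat the case $m(x)=x$, $r=1$. They invert a Radon transform and estimate a coefficient density of smoothness $s$ with squared error of order $n^{-2s/(2s+2d-1)}$. They stress that their empirical conclusions depend on linearity and independence, and warn that even small departures from independence may matter. They also sketch an additive model with unknown shapes and ask whether a population consists of types. Once types are correlated with $X$, however, the regression of $Y$ on $X$ no longer gives even the average response.

We show that the distribution of response functions is nevertheless identified in (1)–(2), under two conditions. The shapes and type probabilities must satisfy no polynomial identity. The moments of the $\mu_j$ up to order $2(d+r)$ must avoid the zeros of one polynomial. Every competing model that is no larger, or that satisfies the first condition, then implies the same joint law of regressor and response function (Theorem 1).

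The source of identification is the equation

$$E[Y^k\mid X=x]=\sum_{j=1}^r\pi_j(x)M_{kj}(m(x)),\qquad M_{kj}(t)=\int(b^Tt)^k\,d\mu_j(b). \tag{3}$$

Each $M_{kj}$ is a homogeneous polynomial. As $x$ varies, the conditional moments therefore move on an algebraic variety, and the data reveal this variety. The $k$th moment has degree $k$ in the shapes but degree one in the type probabilities. We combine this difference in growth with Liouville's theorem to show that any other parametrization of the same form differs from the true one by linear maps. These maps leave the distribution of responses unchanged.

For bounded coefficients the argument leads to estimators. With unknown shapes and known $d$ and $r$, the average response and the covariance of the potential outcomes inherit the rate of an ordinary nonparametric regression (Theorem 3). With known shapes we obtain an identification criterion that is exact under regularity conditions (Theorem 2), and an estimator that needs only linear algebra. It selects $r$ consistently and gives asymptotically normal moments (Theorem 4). Under a support condition it estimates the density at the rate of HKM, which remains optimal (Theorem 5).

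Equation (3) with $r=1$ and known $m$ is the moment condition for Radon transforms (Helgason, 1999), and its use for random coefficients goes back to Beran and Hall (1992). Holzmann and Meister (2020) and Gaillac and Gautier (2022) weaken the support assumption of HKM but retain independence. Gaillac and Gautier (2021) identify the exogenous model with known, algebraically independent shapes. Our richness conditions extend theirs. Lewbel and Pendakur (2017) and Breunig (2021) allow other forms of nonlinearity. Correlated coefficients are usually handled by instruments (Heckman and Vytlacil, 1998; Masten and Torgovitsky, 2016) or by panels (Arellano and Bonhomme, 2012; Botosaru and Powell, 2026). Centorrino, Ullah and Xue (2019) identify average effects without instruments when the intercept is exogenous.

The closest work on latent types is Kitamura and Laage (2018), who allow unrestricted type probabilities in a mixture of regressions. Their errors are additive, so all members of a type have the same marginal effects. Here each type has its own $d$-dimensional law of responses, and neither set of results contains the other. Jun and Zincenko (2026) study discrete confounders with a binary treatment and normal mixtures.

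Three ideas come from elsewhere. Generic identifiability is meant in the sense of Allman, Matias and Rhodes (2009). Basu and Bresler (2000) use moments to recover unknown directions in planar tomography. The null space calculation in Section 3.2 adapts the subspace method for blind channel identification (Abed-Meraim, Loubaton and Moulines, 1997).

Section 2 establishes identification. Sections 3 and 4 define the estimators and derive their large sample behavior. Section 5 treats logit type probabilities, and Section 6 concludes. Proofs are in the appendix.

## 2 Nonparametric Identification of the Distribution of Responses

### 2.1 Unknown Shapes

The vectors $(Y_i,X_i,\beta_i)$ are i.i.d. A *model of size* $(d,r)$ is a triple $(m,\pi,\mu)$ satisfying the following assumption.

**(A1)** Equations (1) and (2) hold. The functions $m$ and $\pi$ are measurable, $m(X)\ne0$ a.s., and $\pi$ takes values in the probability simplex. Each $\mu_j$ is a probability measure with $\int e^{c|b|}d\mu_j(b)<\infty$ for some $c>0$.

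The true model has $d\ge2$ throughout. An intercept $m_1\equiv1$ is allowed.

Let $H_k$ be the space of real forms (homogeneous polynomials) of degree $k$ in $d$ variables, and let $D_k=\dim H_k$. Write $M_k=(M_{k1},\dots,M_{kr})$. For an integer $K$, let $M$ be the matrix with rows $M_0,\dots,M_K$, and put $\psi(y)=(1,y,\dots,y^K)^T$. Then (3) reads

$$\eta(X):=E[\psi(Y)\mid X]=\Phi(m(X),\pi(X)),\qquad \Phi(t,w)=M(t)w. \tag{4}$$

Let $W=\{w\in\mathbf C^r:\sum_jw_j=1\}$, and let $\partial_u$ denote the derivative in $t$ in direction $u$.

**(A2)** No nonzero real polynomial $q(t,w_2,\dots,w_r)$ that is homogeneous in $t$ satisfies $q(m(X),\pi_2(X),\dots,\pi_r(X))=0$ a.s.

**(A3)** For some $K$:

(a) for all nonzero $t\in\mathbf C^d$ and nonzero $w\in\mathbf C^r$, the linear map $(u,v)\mapsto(\partial_uM_k(t)w+M_k(t)v)_{2\le k\le K}$ is injective on $\mathbf C^d\times\mathbf C^r$;

(b) $\Phi$ is injective on $(\mathbf C^d\setminus\{0\})\times W$.

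Assumption (A2) concerns only the shapes and the selection into $X$. It holds, for example, if $X$ is a scalar with a density, $m(x)=(1,x)^T$, and there are two types with nonconstant logit probabilities. Assumption (A3) concerns only the $\mu_j$. It says that different values of the shapes and weights produce different moments, also to first order and for complex arguments. Both assumptions hold generically.

**Proposition 1** *(i) For each $(d,r)$ there is a nonzero real polynomial in the moments of $\mu_1,\dots,\mu_r$ of order at most $2(d+r)$ whose nonvanishing implies (A3) with $K=2(d+r)$.*

*(ii) Suppose that a component $X^{(1)}$ of $X$ has a Lebesgue density and that all coordinates of $m(X)$ and $\pi(X)$ are a.s. nonzero. Multiply $m_2,\dots,m_d,\pi_2,\dots,\pi_r$ by $\exp(a_lX^{(1)})$, $l=1,\dots,d+r-2$, respectively, and renormalize the weights. The resulting model satisfies (A2) for Lebesgue almost every $a$.*

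Our main result is the following.

**Theorem 1** *Let the true model satisfy (A1)–(A3). Let $(m',\pi',\mu')$ be a model of size $(d',r')$, with coefficient vector $\beta'$, that generates the same law of $(Y,X)$. Suppose that $d'+r'\le d+r$ or that this model satisfies (A2). Then there is a matrix $A$ of rank $d$ such that*

$$m(X)=Am'(X)\ \text{a.s.},\qquad (X,\beta')\overset{d}{=}(X,A^T\beta).$$

*Hence the two models give the same joint law to $X$ and the potential outcomes at all $x$ in a set of $P_X$-probability one.*

**Remark 1** The competing model need not satisfy (A3). The conclusion covers the distribution of the individual effect $\beta^T(m(x_2)-m(x_1))$, and so the fraction of people who gain from a change. It covers the same quantities conditional on the value of $X$ actually received. We do not claim that the individual $\mu_j$ are identified. They can in general be recombined linearly, as in Henry, Kitamura and Salanié (2014), without changing (2).

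**Remark 2** Some restriction on competing models is unavoidable. Let $r=1$, $m(x)=(1,x)^T$ and $X\in[0,1]$. Suppose that $\beta$ has a density $f$ that is bounded away from zero on the support of some $g\in C_c^\infty(\mathbf R^2)$. The function $x\partial_1g-\partial_2g$ integrates to zero over each line $b_1+xb_2=y$. For small $\varepsilon$, consider two types with densities $f-\varepsilon\partial_2g$ and $f-\varepsilon\partial_2g+\varepsilon\partial_1g$ and with weights $1-x$ and $x$. They generate the same data, but the mean slope changes by $\varepsilon\int g$. This competitor is larger than the true model and violates (A2).

**Remark 3** Some familiar cases are not generic. Assumption (A2) excludes a regressor with finite support, and it excludes the shapes $(1,x,x^2)$. A single normal law violates (A3).

### 2.2 Known Shapes

Now let $m$ be known. Following HKM, put $S=m(X)/|m(X)|$ and $U=Y/|m(X)|$, so that

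$$E[\psi(U)\mid X]=M(S)\pi(X). \tag{5}$$

Weaker assumptions suffice in this case.

**(B1)** For some $K$, the matrix $M(t)$ has rank $r$ at every $t$ in the support of $S$.

**(B2)** For every $k$, if $p\in H_k^r$ and $\pi(X)^Tp(S)=0$ a.s., then $p=0$.

**(B3)** If $a$ is an $r$-vector of real rational functions, homogeneous of degree zero, and $M_ka$ is a polynomial for every $k\ge0$, then $a$ is constant.

**Theorem 2** *Assume (A1) and (B1).*

*(i) If (B2) and (B3) hold, the law of $(X,\beta)$ is identified among models with the same $m$ and at most $r$ types.*

*(ii) Suppose that the $\pi_j(X)$ are linearly independent and bounded away from zero. Suppose also that the $\mu_j$ have densities $f_j$ bounded away from zero on a compact convex set $Q$ with interior, and that each $f_j-f_1$ is a $C^\infty$ function supported in $Q$. Then (B2) and (B3) are necessary for the conclusion of (i).*

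**Remark 4** Assumption (A2) implies (B2), and (A3) implies (B1). Assumption (B3) holds whenever the set of complex $t$ at which the rows $M_k(t)$, $k\ge0$, have rank below $r$ contains no hypersurface. Indeed, $a$ is holomorphic off this set by Cramer's rule, while the poles of a nonconstant rational function of degree zero fill a hypersurface. Thus (A3) also implies (B3).

For normal types $N(\nu_j,\Sigma_j)$, the rank drops only where $(\nu_i-\nu_j)^Tt=t^T(\Sigma_i-\Sigma_j)t=0$ for some $i\ne j$. So (B3) holds if, for each pair, the linear form is nonzero and does not divide the quadratic form. It fails when two types differ only by a location shift. Section 5 covers that case for logit weights.

## 3 Sample Counterpart Estimators

In this section and the next, the $\mu_j$ are supported in the unit ball $B$ of $\mathbf R^d$. Write $\bar\pi=E\pi(X)$.

### 3.1 Unknown Shapes

The targets are the joint moments of the potential outcomes,

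$$\Gamma_k(x_1,\dots,x_k)=E\prod_{l=1}^k\beta^Tm(x_l)=\sum_j\bar\pi_j\,M_{kj}[m(x_1),\dots,m(x_k)], \tag{6}$$

where the brackets denote the symmetric $k$-linear form associated with $M_{kj}$. Thus $\Gamma_1$ is the average response, and $\Gamma_1$ and $\Gamma_2$ give the variance of every individual effect.

An *array of size* $(d,r)$ is a $(K+1)\times r$ matrix whose row $k$ consists of real forms of degree $k$ in $d$ variables and whose row $0$ consists of ones. Fix a compact set $\mathcal M$ of such arrays that contains $M$, for instance all moment arrays of laws on $B$. Suppose that $R^{-1}\le|m|\le R$ for a known $R$. Split the sample into three equal parts.

1. From the first part, compute a uniformly bounded regression estimator $\hat\eta$ of $\eta$.
2. Let $\delta_{M'}(x)=\min_{t,w}|\hat\eta(x)-M'(t)w|$, the minimum being over real $|t|\le R$ and $w$ in the simplex. Let $\hat M\in\mathcal M$ minimize the sum of $\delta_{M'}(X_i)^2$ over the second part. Let $(\hat m(x),\hat\pi(x))$ be a measurable minimizer in $\delta_{\hat M}(x)$.
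3. Define $\hat\Gamma_k$ by (6), using $\hat M$, $\hat m$ and the average of $\hat\pi(X_i)$ over the third part.

### 3.2 Known Shapes

Here $r$ need not be known, and $\pi$ is not estimated as a function. Choose $K$, put $e=(r+1)K$ or any larger integer, and choose a bounded vector $z(X)$ of functions of $X$. We call these choices *admissible* if:

- (B1) holds for this $K$;
- (B3) holds using only the rows $k\le K$;
- the map $p\mapsto E[z(X)\pi(X)^Tp(S)]$ is injective on $H_e^r$.

Under (B1)–(B3), sufficiently large choices are admissible. The spaces $\{a:Ma\text{ is polynomial}\}$ decrease in $K$ and are eventually finite dimensional, so they stabilize. For $z$, take sufficiently many terms of any sequence of bounded functions with dense span in $L_2(P_X)$.

Give forms the norm of $L_2(\sigma)$, where $\sigma$ is the uniform probability on the unit sphere. The first step finds the polynomial relations among the conditional moments. For $q=(q_0,\dots,q_K)$ with $q_k\in H_{e-k}$, let

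$$\hat Lq=\frac1n\sum_{i=1}^n z(X_i)\,q(S_i)^T\psi(U_i).$$

Let $\hat q^{(1)},\hat q^{(2)},\dots$ be an orthonormal basis for the span of the eigenvectors of $\hat L^T\hat L$ with eigenvalues below $n^{-1/2}$.

The second step solves these relations. For $p=(p_0,\dots,p_K)$ with $p_k\in H_k$, define the quadratic form

$$\hat\Omega(p)=\sum_l\|p^T\hat q^{(l)}\|^2.$$

Let $\hat r$ be the number of its eigenvalues below $n^{-1/4}$, and let the columns of $\hat M$ be a basis for the span of the corresponding eigenvectors. With $^+$ denoting the Moore–Penrose inverse, put

$$\hat\xi_i=\hat M(S_i)^+\psi(U_i),\qquad \bar\xi=\frac1n\sum_i\hat\xi_i .$$

By (5), the population version of $\hat\xi_i$ has conditional mean $\pi(X_i)$. We estimate the moment forms $M\bar\pi=(E(\beta^Tt)^k)_{k\le K}$ by $\hat M\bar\xi$.

The third step inverts the Radon transform. Let $g_k$ be the Gegenbauer polynomial $C_k^{d/2}$, scaled so that $\int_Bg_k(b^Tt)^2db=1$ for $|t|=1$. Choose a cutoff $N$ and a vector $\zeta(X)$ of functions of $X$ with $|\zeta|\le1$. Both may depend on $n$. Define

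$$\hat p_k=\arg\min_{p\in H_k^{\hat r}}\Big|\sum_i\zeta(X_i)\{g_k(U_i)-\hat\xi_i^Tp(S_i)\}\Big|,$$

$$\hat f_\beta(b)=\sum_{k=0}^ND_k\int g_k(b^Tt)\,\bar\xi^T\hat p_k(t)\,d\sigma(t),\qquad b\in B. \tag{7}$$

When the matrices involved have full column rank, neither $\hat M\bar\xi$ nor $\hat f_\beta$ depends on the basis chosen for $\hat M$.

## 4 Large Sample Behavior of the Estimators

### 4.1 Moments of the Response Distribution

**Theorem 3** *Assume (A1)–(A3), that the $\mu_j$ are supported in $B$, and that $R^{-1}\le|m|\le R$. Use the estimator of Section 3.1 with the true $(d,r)$ and with $K$ as in (A3). If $\|\hat\eta-\eta\|_{L_2(P_X)}=O_P(\varepsilon_n)$, then for $1\le k\le K$,*

$$\|\hat\Gamma_k-\Gamma_k\|_{L_2(P_X^k)}=O_P\big(\varepsilon_n+\sqrt{\log n/n}\big).$$

**Remark 5** Suppose that $m$ and $\pi$ are Hölder smooth of order $\gamma$ on $[0,1]^p$, and that $X$ has a density on this cube that is bounded above and away from zero. Then $\eta$ has the same smoothness, and local polynomials give $\varepsilon_n=n^{-\gamma/(2\gamma+p)}$ (Stone, 1982). The causal function $\Gamma_1$ is therefore estimated at the same rate as the confounded regression of $Y$ on $X$.

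**Theorem 4** *Let $m$ be known. Assume (A1) and (B1)–(B3), that the $\mu_j$ are supported in $B$, and that the choices in Section 3.2 are admissible. Then $P(\hat r=r)\to1$, and $\sqrt n(\hat M\bar\xi-M\bar\pi)$ has a centered, possibly singular, normal limit.*

Both theorems allow an intercept and bounded regressors. Theorem 4 requires no smoothness of $\pi$.

### 4.2 Rate Optimality for the Density

For the optimal density rate we need a counterpart to the support assumption of HKM.

**(B4)** $S$ has a density $f_S$ with respect to $\sigma$. For a known bounded vector $z_0(X)$, the matrix $J(t)=f_S(t)E[z_0(X)\pi(X)^T\mid S=t]$ is continuous and has rank $r$ on the whole sphere.

Under (B4), take $\zeta$ proportional to $z_0(X)\otimes\phi(S)$, with $\sup|\zeta|=1$. Here $\phi$ is an orthonormal basis of the spherical polynomials of degree at most $2N$.

**Theorem 5** *In addition to the assumptions of Theorem 4, let each $\mu_j$ have a bounded density $f_j$ in the $L_2$-Sobolev space $\mathcal H^s(B)$, $s>0$. Let $f_\beta=\sum_j\bar\pi_jf_j$.*

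*(i) Suppose that $\kappa_n>0$ satisfies $|E[\zeta(X)\pi(X)^Tp(S)]|\ge\kappa_n\|p\|$ for all $p\in H_k^r$ and $k\le N$. If $N^d/(n\kappa_n^2)\to0$, then*

$$\int_B(\hat f_\beta-f_\beta)^2=O_P\Big(N^{-2s}+\frac{N^d}{n\kappa_n^2}\Big).$$

*(ii) Under (B4), with $\zeta$ as above and $N\asymp n^{1/(2s+2d-1)}$,*

$$\int_B(\hat f_\beta-f_\beta)^2=O_P\big(n^{-2s/(2s+2d-1)}\big).$$

*(iii) Fix a model as in (ii) in which $f_1$ is bounded away from zero on some ball, and fix $\Lambda>\max_j(\|f_j\|_\infty+\|f_j\|_{\mathcal H^s})$. Let $\mathcal F$ consist of the models with the same $P_X$, $m$, $\pi$ and $M$ whose densities on $B$ obey the bound $\Lambda$. The rate in (ii) holds uniformly over $\mathcal F$. For some $c>0$ and all large $n$,*

$$\inf_{\check f}\sup_{\mathcal F}P\Big(\int_B(\check f-f_\beta)^2\ge c\,n^{-2s/(2s+2d-1)}\Big)\ge c .$$

The infimum includes estimators that know $\pi$, so ignorance of the selection rule does not affect the rate.

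### 4.3 Discussion of Condition (B4)

For $r=1$ and $z_0=1$, condition (B4) says that $f_S$ is continuous and positive. For $r>1$ it also requires the type composition to vary among observations with the same direction $S$. When $m(x)=x$, the length $|X|$ can supply this variation. It carries no further information under independence, and HKM normalize it away.

For example, let $X$ be $N(0,\tau_j^2I)$ in type $j$, with distinct $\tau_j$ and positive type shares. Take $z_0(X)=(e^{-|X|^2/2\tau_j^2})_{j\le r}$. Then $J$ is constant. Up to positive column factors it is the Gram matrix of $r$ linearly independent functions, so (B4) holds.

For $m(x)=(1,x^T)^T$, condition (B4) fails. By (B2), however, every $N$ admits a $\zeta$ with a positive constant in Theorem 5(i). So (7) remains consistent if $N$ grows slowly enough. We do not claim an optimal density rate in this case.

## 5 An Extension: Logit Type Probabilities

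If the form of the selection rule is restricted, no genericity is needed. Call the weights *polynomial logit* if $\pi_j=e^{q_j}/\sum_le^{q_l}$ for polynomials $q_j$ of unspecified degree. This includes every model in which $X$ is nondegenerate normal within types.

**Proposition 2** *Let $X$ have a Lebesgue density, and let $m(x)=x$ or $m(x)=(1,x^T)^T$. Among models with this $m$ that satisfy (A1) and have polynomial logit weights, with any finite number of types, the law of $(X,\beta)$ is identified.*

This covers a discrete omitted variable that shifts only the intercept.

## 6 Summary and Outlook

A known functional form and exogenous regressors are not both indispensable for learning a distribution of responses from one cross section. Under the generic conditions (A2) and (A3), both can be dropped together if the shapes and the confounding types are finite in number. Under the conditions of Section 4, the familiar rates of convergence are retained.

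The constants in these rates depend on the true model, and Remark 2 suggests that they are large when the weights are nearly polynomial. Inference that remains valid near such models is open. So is the treatment of continuously distributed confounders.

## Appendix: Proofs

We write $\lesssim$ for inequality up to a constant that may depend on the fixed models and arrays involved.

### Preliminary Lemmas

For an array $M'$ of size $(d',r')$, define $W'$ and $\Phi'(t,w)=M'(t)w$ as in Section 2.1. Let $\mathcal V$ and $\mathcal V'$ be the Zariski closures of $\Phi(\mathbf C^d\times W)$ and $\Phi'(\mathbf C^{d'}\times W')$. Both are irreducible, and $\dim\mathcal V'\le d'+r'-1$. Under (A3)(b), $\dim\mathcal V=d+r-1$.

By (A3)(a) with $u=0$, the rows $M_2(t),\dots,M_K(t)$ have rank $r$ for $t\neq0$. Compactness of the complex unit sphere and homogeneity give

$$|w|\lesssim\max_{2\le k\le K}\frac{|M_k(t)w|}{|t|^k},\qquad t\in\mathbf C^d\setminus\{0\},\ w\in\mathbf C^r. \tag{8}$$

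In particular, $\Phi(t,w)\ne\Phi(0,\tilde w)$ for $t\ne0$ and $w,\tilde w\in W$.

**Lemma 1** *If (A2) holds and $\eta(X)$ lies a.s. in the image of $\Phi'$, then $\mathcal V\subset\mathcal V'$. If also (A3) holds and $d'+r'\le d+r$, then $\mathcal V=\mathcal V'$.*

**Proof.** Let the polynomial $P$ vanish on $\mathcal V'$. Replacing $t$ by $\lambda t$ multiplies coordinate $k$ of both $\Phi$ and $\Phi'$ by $\lambda^k$. Hence, almost surely, $P(\Phi(\lambda m(X),\pi(X)))=0$ for all $\lambda$. Each part of $P\circ\Phi$ that is homogeneous in $t$ therefore vanishes a.s. at $(m(X),\pi(X))$. Applying (A2) to real and imaginary parts gives $P\circ\Phi=0$ on $\mathbf C^d\times W$. This proves the inclusion. The second claim follows from the dimensions and the irreducibility of $\mathcal V'$. □

**Lemma 2** *Assume (A3) and $\mathcal V=\mathcal V'$. Then there is a unique pair of matrices $(A,C)$ with*

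$$M'(t)=M(At)C .$$

*They are real, $A$ has rank $d$, $C$ has rank $r$, and the columns of $C$ sum to one.*

**Proof.** A dominant, generically injective morphism of irreducible complex varieties is birational (Harris, 1992, Lecture 7). So $\Phi$ has a rational inverse on $\mathcal V$. The image of $\Phi'$ is dense in $\mathcal V$, and therefore $(\tau,\rho)=\Phi^{-1}\circ\Phi'$ is a rational map on $\mathbf C^{d'}\times W'$. On a dense Zariski open set it satisfies

$$M(\tau)\rho=M'(t)w,\qquad \tau\ne0,\qquad \rho\in W .$$

The coordinates of $\rho$ sum to one, as do those of $w$, so both norms are bounded below. By (8), at each point of this set there is a $k\ge2$ with

$$|\tau|^k\lesssim|M'_k(t)w|\lesssim|t|^k|w| .$$

Consequently

$$|\tau(t,w)|\lesssim|t|\,|w|^{1/2}. \tag{9}$$

Thus $\tau$ is locally bounded. By Riemann's extension theorem it is holomorphic on the whole affine space $\mathbf C^{d'}\times W'$. By (9) and Liouville's theorem it is constant in $w$ and linear in $t$, say $\tau=At$. Since $\mathcal V'$ lies in the closure of $\Phi(\operatorname{range}A\times W)$ and has dimension $d+r-1$, the rank of $A$ is $d$.

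Wherever $At\ne0$, the matrix $M(At)$ has rank $r$, and by continuity its column space contains the columns of $M'(t)$. So $M'(t)=M(At)C(t)$, where $C(t)$ is holomorphic off $\ker A$ and homogeneous of degree zero. The kernel has codimension $d\ge2$, so $C(t)$ extends to an entire function. An entire function that is homogeneous of degree zero is constant.

Row $0$ shows that the columns of $C$ sum to one. The dimension argument used for $A$ shows that $C$ has rank $r$. Uniqueness follows from (A3)(b) and the observation after (8). The conjugate pair solves the same equation, so $A$ and $C$ are real. □

The next lemma is the first order version of Lemma 2. Let $T$ be the space of matrices $\partial_{\dot At}M(t)+M(t)\dot C$, where $\dot A$ and $\dot C$ are real square matrices and the columns of $\dot C$ sum to zero.

**Lemma 3** *Assume (A2) and (A3). Let $\dot M$ be a difference of two arrays of size $(d,r)$. Suppose that the equation*

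$$\dot M(t)w=\partial_uM(t)w+M(t)v \tag{10}$$

*has a solution $(u,v)$ at $(t,w)=(m(x),\pi(x))$ for $P_X$-almost every $x$. Then $\dot M\in T$.*

**Proof.** For nonzero $t$ and $w$, the linear system (10) has full column rank by (A3)(a). It is therefore solvable exactly when the minors of order $d+r+1$ of its augmented matrix vanish. These minors are polynomials, homogeneous in $t$ and homogeneous in $w$. By (A2) they vanish identically.

Hence (10) has a unique solution for all nonzero complex $t$ and $w$, and this solution is holomorphic. By uniqueness, $u$ is homogeneous of degrees $(1,0)$ in $(t,w)$, and $v$ is homogeneous of degrees $(0,1)$. A holomorphic function on a punctured complex vector space is constant if it is homogeneous of degree zero, and linear if it is homogeneous of degree one. So $u=\dot At$ and $v=\dot Cw$. Both matrices are real by uniqueness. Row $0$ of (10) shows that the columns of $\dot C$ sum to zero. □

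### Proof of Theorem 1

By (4), $\Phi(m,\pi)=\Phi'(m',\pi')$ a.s. Lemma 1 gives $\mathcal V=\mathcal V'$. If $d'+r'\le d+r$ this is its second claim. Otherwise apply its first claim in both directions.

Lemma 2 now gives $\Phi(m,\pi)=\Phi(Am',C\pi')$ a.s. By (8), $Am'\ne0$. By (A3)(b),

$$m=Am',\qquad \pi=C\pi'\qquad\text{a.s.}$$

Assumption (A3) continues to hold when $K$ is increased, and by uniqueness $(A,C)$ does not change. Let $\mu_j^A$ be the image of $\mu_j$ under $b\mapsto A^Tb$. Then $\mu'_l$ and $\sum_jC_{jl}\mu_j^A$ have the same moments of every order. By (A1) their Fourier transforms are analytic in a strip, so the measures coincide. Therefore

$$\sum_l\pi'_l(X)\mu'_l=\sum_j\pi_j(X)\mu_j^A\quad\text{a.s.}$$

Finally, $(A^T\beta)^Tm'(x)=\beta^Tm(x)$ wherever $m(x)=Am'(x)$. □

### Proof of Proposition 1

(i) Let $K=2(d+r)$, and let $M$ range over arrays with complex coefficients. A failure of (A3) has a witness, and a fixed witness imposes one linear equation on each relevant row of $M$. Nontrivial equations on different rows are independent. We show that their number always exceeds the dimension of the corresponding family of witnesses.

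A witness against (a) is a tuple $(t,w,u,v)$ with $t$, $w$ and $(u,v)$ nonzero. The equations are preserved by rescaling $(t,u)$, $(w,v)$ or $(u,v)$. We may thus set one coordinate of each of $t$, $w$ and $(u,v)$ equal to one. This leaves finitely many families of dimension $K-3$.

The equation on row $k$ is trivial only if $w_j\partial_up(t)+v_jp(t)=0$ for all $j$ and all $p\in H_k$. This forces $u=\lambda t$ and $v=-k\lambda w$ for some $\lambda$. As $(u,v)\neq0$, it can happen for at most one $k$. So at least $K-2$ of the equations for $k=2,\dots,K$ are nontrivial.

A witness against (b) is a pair $(t,w)\ne(\tilde t,\tilde w)$. Such pairs form a family of dimension $K-2$. The equation on row $k\ge1$ is trivial only if $w_jp(t)=\tilde w_jp(\tilde t)$ for all $j$ and all $p\in H_k$. Summing over $j$ gives $\tilde t=\lambda t$ with $\lambda^k=1$. Then $w=\tilde w$, and hence $\lambda\ne1$.

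So all $K$ equations are nontrivial, except for pairs $(t,w),(\lambda t,w)$ in which $\lambda$ is a root of unity of order between $2$ and $K$. These pairs form finitely many families of dimension $d+r-1$. For each of them, at least $K/2=d+r$ equations are nontrivial.

In every case the constructible set of pairs (array, witness) has smaller dimension than the space of arrays. Its projection lies in the zero set of a nonzero complex polynomial. On real arrays, the squared modulus of that polynomial is the required real polynomial.

(ii) Let $h$ be the vector of the ratios $m_l(X)/m_1(X)$ and $\pi_j(X)/\pi_1(X)$ for $l,j\ge2$. After homogenizing $q$ in $w$, a violation of (A2) in the modified model becomes a linear relation among the variables $h^\alpha\exp(\alpha^Ta\,X^{(1)})$, $|\alpha|\le k$, for some $k$.

Choose an event $F$ of positive probability on which $h$ and $X^{(1)}$ are bounded. Such a relation forces

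$$\det\Big(E\big[1_F\,h^{\alpha+\alpha'}\exp((\alpha-\alpha')^Ta\,X^{(1)})\big]\Big)_{|\alpha|,|\alpha'|\le k}=0 .$$

The determinant is entire in $a$. Put $a=i\lambda a^\circ$, where the coordinates of $a^\circ$ are real and linearly independent over the rationals, and let $\lambda\to\infty$. The diagonal entries are positive constants. The other entries tend to zero by the Riemann–Lebesgue lemma. So the determinant is not identically zero, and its real zeros form a null set. Take the union over $k$. □

### Proof of Theorem 2

(i) Consider a competing model with $r'\le r$ types. By (B1), some $r\times r$ submatrix $M^\circ$ of $M$ has a nonzero determinant $\delta$, which is a form of some degree $\ell$. Let $G=\operatorname{adj}(M^\circ)M'^\circ$, using the same rows of $M'$. Its entries lie in $H_\ell$, and (5) gives

$$\delta(S)\pi(X)=G(S)\pi'(X)\quad\text{a.s.} \tag{11}$$

We first show that the competitor satisfies (B2). Let $\mathcal E_k$ be the space of random variables $\pi'(X)^Tp(S)$ with $p\in H_k^{r'}$. By (11) and (B2), the map $p\mapsto\delta(S)\pi(X)^Tp(S)$ embeds $H_k^r$ in $\mathcal E_{k+\ell}$. If the competitor had a nonzero relation of degree $k_0$, all its multiples would be relations too. For large $k$ we would get

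$$rD_k\le\dim\mathcal E_{k+\ell}\le rD_{k+\ell}-D_{k+\ell-k_0}.$$

Dividing by $D_k$ and letting $k\to\infty$ gives $r\le r-1$, a contradiction.

For every $k$, equations (5) and (11) give $(\delta M'_k-M_kG)(S)\pi'(X)=0$ a.s. Since the competitor satisfies (B2), $M'_k=M_kG/\delta$. By (B3), $G/\delta$ is a constant matrix $C$. As in the proof of Theorem 1, $\mu'_l=\sum_jC_{jl}\mu_j$. Also $M(S)(\pi-C\pi')=0$, so $\pi=C\pi'$ by (B1). The conditional laws (2) therefore agree.

(ii) Suppose that (B2) fails for some nonzero $p\in H_k^r$. Then $k\ge1$, because the $\pi_j$ are linearly independent. Take a nonzero smooth $g$ supported in $Q$. For small $\varepsilon$, the functions $f'_j=f_j+\varepsilon p_j(\partial)g$ are densities. Writing a tilde for the Fourier transform, the conditional characteristic function of $U$ at $\lambda$ changes by

$$\varepsilon(-i\lambda)^k\tilde g(\lambda S)\,\pi(X)^Tp(S)=0 .$$

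By linear independence, the polynomial $\sum_j\pi_j(X)p_j$ is nonzero with positive probability. So the law of $(X,\beta)$ does change.

Suppose instead that (B3) fails for a nonconstant $a$, and put $P_k=M_ka\in H_k$. Row $0$ shows that $\sum_ja_j$ is constant. After subtracting a constant vector we may assume that this sum is zero. Write $a_j=c_j/q$ with forms $c_j$ and $q$ of equal degree. As formal power series,

$$\sum_jc_j(\tilde f_j-\tilde f_1)=q\,\Psi,\qquad \Psi=\sum_k i^kP_k/k!. \tag{12}$$

Fix $v$ with $q(v)\ne0$. The polynomial $\lambda\mapsto q(t+\lambda v)$ has leading coefficient $q(v)$. Hence every entire function $F$ satisfies

$$|q(v)F(t)|\le\max_{|\lambda|=1}|(qF)(t+\lambda v)|$$

(Hörmander, 1983, Section 7.3). The left side of (12) is entire, so applying this inequality to each $P_k$ shows that $\Psi$ is entire. Applying it to $\Psi$ transfers the Paley–Wiener bounds from the left side of (12) to $\Psi$. Thus $\Psi=\tilde h$ for a real smooth function $h$ supported in $Q$, and $\int h=P_0=0$.

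By (B1), the formula $a(t)=M(t)^+(P_k(t))_{k\le K}$ extends $a$ continuously to a real neighborhood of the compact support of $S$. On that support, $\sum_ja_j(t)=0$ and $\tilde h(\lambda t)=\sum_ja_j(t)\tilde f_j(\lambda t)$ for real $\lambda$. Put

$$f'_1=f_1+\varepsilon h,\qquad f'_j=f_j\ (j\ge2),\qquad \pi'=\pi-\frac{\varepsilon\pi_1}{1+\varepsilon a_1(S)}\,a(S).$$

For small $\varepsilon\ne0$ this is a model. Its conditional density of $\beta$ differs from the true one by

$$\varepsilon\pi'_1(X)\Big\{h-\sum_ja_j(S)f_j\Big\}.$$

The Fourier transform of this difference vanishes on the line through $S$, so the data are unchanged. If the expression in braces were zero at some $S=t_0$, comparing moments would give $M(a-a(t_0))=0$. Then $a$ would be constant, which it is not. So the law of $(X,\beta)$ has changed. □

### Proof of Theorem 3

The main step is a Lipschitz bound. All function norms are $L_2$ norms under $P_X$ or its powers.

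**Lemma 4** *Under the assumptions of Theorem 3, let $M'\in\mathcal M$, let $|m'|\le R$, and let $\pi'$ take values in the simplex. Put $\eta'=M'(m')\pi'$ and define $\Gamma'_k$ by the last expression in (6). Then, uniformly over such triples,*

$$\|\Gamma'_k-\Gamma_k\|\lesssim\|\eta'-\eta\|,\qquad 1\le k\le K.$$

**Proof.** Otherwise there are triples $(M^\nu,m^\nu,\pi^\nu)$ with

$$\|\Gamma_k^\nu-\Gamma_k\|>\nu\,\epsilon_\nu,\qquad \epsilon_\nu=\|\eta^\nu-\eta\|. \tag{13}$$

The left side is bounded, so $\epsilon_\nu\to0$. Along a subsequence, $\eta^\nu\to\eta$ a.s. and $M^\nu$ converges to an array $M'$. By compactness, $\eta(X)$ lies a.s. in the image of $\Phi'$. Lemmas 1 and 2 give $M'=M(A\,\cdot)C$ with $A$ and $C$ invertible.

Pairs $g=(A,C)$ of invertible matrices, with the columns of $C$ summing to one, form a group. It acts linearly on matrices of forms by $gM=M(A\,\cdot)C$. The transformation $(M,m,\pi)\mapsto(gM,A^{-1}m,C^{-1}\pi)$ changes neither $\eta$ nor $\Gamma_k$. After applying one fixed transformation, we may assume that $M^\nu\to M$.

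Let $g_\nu$ minimize $|M^\nu-gM|$ over a compact neighborhood of the identity. Every limit point of $g_\nu$ fixes $M$, so it is the identity by the uniqueness in Lemma 2. For large $\nu$ the minimum is therefore interior, and $M^\nu-g_\nu M$ is orthogonal to $g_\nu T$.

Transform the $\nu$th triple by $g_\nu^{-1}$, and put $\Delta_\nu=M^\nu-M$. Then $\Delta_\nu\to0$, and every limit point of $\Delta_\nu/|\Delta_\nu|$ is orthogonal to $T$. The functions $m^\nu$ and $\pi^\nu$ remain uniformly bounded, and $\pi^\nu$ takes values in $W$.

Let $R^{-1}\le|t|\le R$, let $w$ lie in the simplex, and let $(t',w')$ range over a bounded real subset of $\mathbf C^d\times W$. Then

$$|t'-t|+|w'-w|\lesssim|\Phi(t',w')-\Phi(t,w)|.$$

For nearby points this follows from (A3)(a). For separated points it follows from (A3)(b), (8) and compactness. Hence, pointwise in $x$,

$$|m^\nu-m|+|\pi^\nu-\pi|\lesssim|\eta^\nu-\eta|+|\Delta_\nu|. \tag{14}$$

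By (6), $\|\Gamma_k^\nu-\Gamma_k\|\lesssim\epsilon_\nu+|\Delta_\nu|$. Together with (13), this shows that $\Delta_\nu\ne0$ for large $\nu$ and that $\epsilon_\nu/|\Delta_\nu|\to0$.

Along a further subsequence, $(\eta^\nu-\eta)/|\Delta_\nu|\to0$ a.s. and $\Delta_\nu/|\Delta_\nu|\to\dot M$, a unit vector orthogonal to $T$. By (14), for almost every $x$ the sequence $(m-m^\nu,\pi-\pi^\nu)(x)/|\Delta_\nu|$ is bounded. Expand $\eta^\nu(x)-\eta(x)$ to first order and divide by $|\Delta_\nu|$. Any limit point $(u,v)$ of this sequence then solves (10) at $(m(x),\pi(x))$. Lemma 3 gives $\dot M\in T$, a contradiction. □

To prove the theorem, condition on the first part of the sample. Let $\|\cdot\|_n$ be the empirical norm of the second part. The functions $\delta_{M'}$ are uniformly bounded and uniformly Lipschitz in $M'$. A $1/n$-net of $\mathcal M$ has polynomially many points. Bernstein's inequality and a union bound therefore give, with probability tending to one,

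$$\|\delta_{M'}\|^2\le2\|\delta_{M'}\|_n^2+O(\log n/n)\qquad\text{for all }M'\in\mathcal M .$$

Moreover, $\|\delta_{\hat M}\|_n\le\|\delta_M\|_n\le\|\hat\eta-\eta\|_n=O_P(\varepsilon_n)$. Thus

$$\|\hat M(\hat m)\hat\pi-\eta\|\le\|\delta_{\hat M}\|+\|\hat\eta-\eta\|=O_P\big(\varepsilon_n+\sqrt{\log n/n}\big).$$

Apply Lemma 4. Replacing $\int\hat\pi\,dP_X$ by its average over the third part adds $O_P(n^{-1/2})$. □

### Proof of Theorem 4

Let $L=E\hat L$. By (5), $Lq=E[z(X)\pi(X)^T(M^Tq)(S)]$. Admissibility gives $\ker L=\{q:M^Tq=0\}$. Define $\Omega$ like $\hat\Omega$, using an orthonormal basis of $\ker L$.

We claim that the null space of $\Omega$ is the real span of the columns of $M$. It clearly contains them. Conversely, the signed maximal minors of any $(r+1)\times r$ submatrix of $M$ give an element of $\ker L$, once they are multiplied by a nonzero form to reach total degree $e$. So if $\Omega(p)=0$, all minors of order $r+1$ of $(M,p)$ vanish. By Cramer's rule, $p=Ma$ with $a$ rational and homogeneous of degree zero. Admissibility makes $a$ constant, which proves the claim.

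The matrix $\hat L$ is an average of bounded i.i.d. terms. The projector associated with an isolated group of eigenvalues is a smooth function of a symmetric matrix. Also, $\hat\Omega$ is linear in the projector found in the first step. Hence, with probability tending to one, both thresholds select the correct dimensions and $\hat r=r$. On this event, the projector $\hat\Pi$ found in the second step is a smooth function of $\hat L$ near $L$.

By invariance we may analyze the basis $\hat M=\hat\Pi M$. Then $\hat M-M$ is asymptotically linear. By (B1), $M'(t)^+$ is a smooth function of $M'$ near $M$, with derivatives bounded uniformly over the support of $S$. With $\xi_i=M(S_i)^+\psi(U_i)$ we obtain

$$\max_i|\hat\xi_i-\xi_i|=O_P(n^{-1/2}),\qquad |\xi_i|\lesssim1,\qquad E[\xi_i\mid X_i]=\pi(X_i). \tag{15}$$

A Taylor expansion and the law of large numbers show that $\bar\xi-\bar\pi$ equals $n^{-1}\sum_i(\xi_i-\bar\pi)$, plus a fixed linear function of $\hat M-M$, plus $o_P(n^{-1/2})$. The central limit theorem and the delta method complete the proof. □

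### Proof of Theorem 5

We use the ridge polynomial decomposition of Petrushev (1998, Section 3), in the following normalization. Define

$$T_kp(b)=D_k\int g_k(b^Tt)p(t)\,d\sigma(t).$$

Then $T_k$ maps $H_k$ onto the space of polynomials of degree $k$ that are orthogonal in $L_2(B)$ to all polynomials of lower degree, and $\|T_kp\|^2=D_k\|p\|^2$. The projection of $f\in L_2(B)$ onto that space is $T_kp$, where $p(t)=\int_Bg_k(b^Tt)f(b)\,db$ on the sphere. We also use that polynomials of degree $N$ approximate $f$ in $L_2(B)$ with error $O(N^{-s}\|f\|_{\mathcal H^s})$. This follows by extending $f$ to a cube (Canuto and Quarteroni, 1982).

(i) Let $p_k\in H_k^r$ collect these forms for $f_1,\dots,f_r$. The normalization of $g_k$ and the boundedness of the densities give, uniformly in $k$,

$$E[g_k(U)\mid X]=\pi(X)^Tp_k(S),\qquad E[g_k(U)^2\mid X]\lesssim1,\qquad |p_k(S)|\lesssim1. \tag{16}$$

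On $H_k^r$ define

$$\hat G_kp=\frac1n\sum_i\zeta(X_i)\hat\xi_i^Tp(S_i),\qquad G_kp=E[\zeta(X)\pi(X)^Tp(S)].$$

By rotation invariance, the squares of an orthonormal basis of $H_k$ sum to $D_k$ at each point of the sphere. So (15) and $|\zeta|\le1$ give, in Hilbert–Schmidt norm,

$$\sum_{k\le N}\|\hat G_k-G_k\|^2=O_P\Big(\sum_{k\le N}D_k/n\Big)=O_P(N^d/n)=o_P(\kappa_n^2).$$

With probability tending to one, every $\hat G_k$ therefore has smallest singular value at least $\kappa_n/2$. On this event $\hat p_k-p_k=\hat G_k^+\rho_k$, where

$$\rho_k=\frac1n\sum_i\zeta(X_i)\{g_k(U_i)-\hat\xi_i^Tp_k(S_i)\}.$$

If $\hat\xi_i$ is replaced by $\xi_i$, the summands are centered and have bounded second moments, by (15) and (16). The replacement costs $O_P(n^{-1/2})$ uniformly in $k$. Therefore

$$\sum_{k\le N}D_k\|\hat p_k-p_k\|^2=O_P\big(N^d/(n\kappa_n^2)\big).$$

By orthogonality, this bounds the squared estimation error of the degree $N$ projections of the $f_j$. Truncation adds $O(N^{-2s})$. The error in $\bar\xi$ adds $O_P(1/n)$, which is absorbed because $\kappa_n\le1$.

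(ii) Let $c>0$ be a lower bound for the smallest singular value of $J(t)$. Choose a polynomial matrix $J_0$ within $c/4$ of $J$ in operator norm, uniformly on the sphere.

The vector $E[(z_0\otimes\phi(S))\,\pi^Tp(S)]$ lists the coefficients of the projection of $Jp$ onto the spherical polynomials of degree at most $2N$. If $N\ge\deg J_0$ and $p\in H_k^r$ with $k\le N$, this projection fixes $J_0p$. The norm of the vector is thus at least

$$\|J_0p\|-\tfrac c4\|p\|\ge\tfrac c2\|p\| .$$

Since $|\phi|^2\asymp N^{d-1}$, we may take $\kappa_n^2\asymp N^{1-d}$. Part (i) gives the bound $N^{-2s}+N^{2d-1}/n$, and the claim follows.

(iii) The objects $L$, $M$ and $J$ are constant over $\mathcal F$. Otherwise the bounds above depend on the densities only through $\Lambda$. This proves uniformity.

For the lower bound, let $f_1$ be bounded away from zero on a ball $B_0$. Take a nonzero $\varphi\in C_c^\infty(\mathbf R^d)$ whose moments of orders $0,\dots,K$ vanish. Let $h=n^{-1/(2s+2d-1)}$, and replace $f_1$ by

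$$f_1+\varepsilon h^s\sum_l\omega_l\,\varphi((\cdot-b_l)/h),\qquad\omega_l\in\{0,1\}.$$

We use of the order of $h^{-d}$ bumps, with disjoint supports in the concentric ball of half the radius. The perturbation has supremum norm $O(\varepsilon h^s)$. Its $\mathcal H^s$ norm is $O(\varepsilon)$, by interpolation between integer orders. So these models lie in $\mathcal F$ for small $\varepsilon$.

Changing one $\omega_l$ changes the conditional density of $U$ by $O(\varepsilon\pi_1(X)h^{s+d-1})$ on an interval of length $O(h)$. On that interval the conditional density is at least a constant times $\pi_1(X)$. The Kullback–Leibler divergence between the two samples is therefore $O(n\varepsilon^2h^{2s+2d-1})=O(\varepsilon^2)$.

By Assouad's lemma (Tsybakov, 2009, Section 2.7), any estimator of $\omega$ gets a fixed fraction of the coordinates wrong in expectation, for some $\omega$. Since this fraction is at most one, it exceeds a positive constant with probability bounded away from zero. Estimate $\omega$ from $\check f$ by the best $L_2$ fit on each bump. As $\bar\pi_1>0$ by (B4), each wrong coordinate forces a squared error of order $h^{2s+d}$. The total is of order $h^{2s}$. □

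### Proof of Proposition 2

Take two such models, with indices $q_j$ and $q'_l$. The difference of their conditional laws (2) is a positive multiple of

$$\sum_{j,l}e^{q_j(x)+q'_l(x)}(\mu_j-\mu'_l)=\sum_\nu e^{P_\nu(x)}\lambda_\nu .$$

On the right we have collected exponents that differ by a constant, and the $\lambda_\nu$ are signed measures. If the models generate the same data, then for every $k$,

$$\sum_\nu e^{P_\nu(x)}\int(b^Tm(x))^k\,d\lambda_\nu(b)=0$$

on a set of positive Lebesgue measure. By analyticity this holds for all $x$. It is classical that exponentials of polynomials with nonconstant differences are linearly independent over the polynomials. So each integral vanishes identically in $x$, and all moments of each $\lambda_\nu$ are zero. By (A1), every $\lambda_\nu$ is zero. □
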